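\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\I_{\mathsf{d}}}
\newcommand{\Imr}{\I_{\mathsf{R}}}
\newcommand{\Imc}{\I_{\mathsf{MC}}}
\newcommand{\Sh}{\mathrm{Shapley}}
\newcommand{\FPP}{\mathrm{FP}^{\#\mathrm{P}}}

\title{A Short Proof of the Dichotomy for the Shapley Value\\
of Inconsistency Measures under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value divides the inconsistency of a database among its tuples. For the drastic inconsistency measure and a fixed set of functional dependencies (FDs), Livshits and Kimelfeld proved that the exact value is computable in polynomial time if the FD set is equivalent to one whose left-hand sides form a chain, and is $\FPP$-complete otherwise. We give a short proof of this dichotomy, whose only external ingredient is the \#P-hardness of counting perfect matchings in bipartite graphs. Both sides follow from one criterion: whether two non-closed attribute sets can have a closed intersection. The same lemmas give their dichotomy for the number of repairs. Using two further known results on counting, we also prove this dichotomy for the cost of a cardinality repair, where some cases had been left open.
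\end{abstract}

\noindent\textbf{Keywords:} Shapley value, inconsistency measures, functional dependencies, closed sets.

\section{Introduction}

An inconsistency measure assigns a number to a collection of statements, expressing how far the collection is from being consistent. Such measures originate in knowledge representation and have been carried over to databases with integrity constraints~\cite{Ber19,LKT21}. A user who wants to clean a database also needs to know which tuples are to blame. Hunter and Konieczny~\cite{HK10} proposed to apportion the blame by the Shapley value~\cite{Sha53}, treating the statements as players and the measure as their joint payoff.

\begin{exa}\label{ex:intro}
In the timetable below, a course should have a single lecturer, and a single room on any given day.
\begin{center}
\begin{tabular}{c||c|c|c|c}
fact & course & lecturer & day & room\\\hline\hline
$f_1$ & DB & Ann & Mon & 101\\
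$f_2$ & DB & Ann & Mon & 102\\
$f_3$ & DB & Ann & Tue & 101\\
$f_4$ & DB & Bob & Tue & 101
\end{tabular}
\end{center}
The fact $f_4$ conflicts with each of the others, and $f_1$ conflicts with $f_2$. Insert the facts in a random order, and blame the one that first makes the table inconsistent. Then $f_1,\dots,f_4$ are blamed with probabilities $\frac{3}{12},\frac{3}{12},\frac{1}{12},\frac{5}{12}$. These are their Shapley values under the \emph{drastic measure} $\Id$.\hfill$\Diamond$
\end{exa}

Livshits and Kimelfeld~\cite{LK22} studied the complexity of these values for a fixed set of functional dependencies (FDs); see also the survey~\cite{BKLM23}. Their central result is a dichotomy for $\Id$. The problem is in polynomial time if the FD set has, up to equivalence, a \emph{left-hand-side chain} (lhs chain), and is $\FPP$-complete otherwise. For hardness, they treat $\{A\to B,B\to A\}$ by a reduction from counting all matchings, which uses a determinant formula for the matrix with entries $(i+j)!$. They reach the other FD sets by importing the fact-wise reductions of~\cite{LK17}. For tractability, they run two dynamic programs over a tree of blocks and subblocks, one of them with a case analysis on how each node relates to the given fact. A third program handles multiple relations.

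In this article, we prove the dichotomy from the definitions and the hardness of counting perfect matchings. The starting point is that an FD set has an lhs chain, up to equivalence, exactly when its \emph{non-closed} attribute sets are closed under intersection.
\begin{itemize}
\item If this fails, then two witnessing sets encode any bipartite graph as a database. Suitably scaled Shapley values are then values of one polynomial. At a certain point, all terms of this polynomial vanish except the one that counts perfect matchings, so no determinant is needed.
\item If this holds, then the conflict graph and its complement cannot both be connected, since one attribute set would be both closed and non-closed. The algorithm is then a two-case recurrence. It uses no blocks, treats no fact specially, and works unchanged for multiple relations.
\end{itemize}
The full proof consists of Observation~\ref{obs:sums} and Section~\ref{sec:drastic}.

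The same lemmas apply to the cost $\Imr$ of a cardinality repair and to the number $\Imc$ of repairs, as summarized in Table~\ref{tab:results}. For $\Imr$, hardness was known only where finding a cardinality repair is itself NP-hard~\cite{LKR20,LK22}. The other FD sets without an lhs chain, among them $\{A\to B,B\to A\}$, were left open in~\cite{LK22}, and we know of no earlier solution. We consider only exact computation and do not revisit the approximation results of~\cite{LK22}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Data complexity of the exact Shapley value.}\label{tab:results}
\smallskip
\begin{tabular}{c||c|c|l}
 & \textbf{equivalent to an lhs chain} & \textbf{other} & \textbf{status in~\cite{LK22}}\\\hline\hline
$\Id$ & PTime & $\FPP$-complete & Theorem 5.3\\\hline
$\Imr$ & PTime & $\FPP$-complete & in part (Theorems 6.1, 6.2)\\\hline
$\Imc$ & PTime & $\FPP$-complete & Theorem 7.1\\\hline
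\end{tabular}
\end{table}

Several of the ideas have earlier sources. The intersection criterion is essentially the characterization of \emph{double Horn functions} by Eiter, Ibaraki and Makino~\cite{EIM98}, restated for FDs. Our encoding of edges has the shape of the fact-wise reduction of~\cite{LK17,LKW21}, and the star that we add to the graph is the gadget of~\cite{LK22}, which follows~\cite{LBKS20}. Livshits, Kimelfeld and Wijsen~\cite{LKW21} showed that lhs chains correspond to $P_4$-free conflict graphs, and such graphs are known to decompose recursively~\cite{CLS81}. So the statement of Lemma~\ref{lem:split} is known, and our contribution there is the connectivity argument. Reductions from the Shapley value to counting subsets by size appear in~\cite{LBKS20,DFKM22,KOS24}. We prove everything that we use from these works.

Sections~\ref{sec:prelim} and~\ref{sec:shapley} set up the notation and the problem. Section~\ref{sec:drastic} proves the dichotomy for $\Id$. Sections~\ref{sec:cost} and~\ref{sec:count} treat $\Imr$ and $\Imc$, and Section~\ref{sec:conc} concludes.

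\section{Preliminaries}\label{sec:prelim}

\subsection{Database Concepts}
A \emph{schema} is a finite set $U$ of attributes. A \emph{fact} assigns to each attribute a constant from a countably infinite domain, and a \emph{database} is a finite set of facts. An \emph{FD} is an expression $L\to R$ with $L,R\subseteq U$. Given a set $\Delta$ of FDs, two facts \emph{conflict} if, for some $L\to R$ in $\Delta$, they agree on all of $L$ but not on all of $R$. The \emph{conflict graph} of a database $D$ has the vertex set $D$ and an edge for each conflicting pair. We call $D$ \emph{consistent} if this graph has no edges. A \emph{repair} of $D$ is a maximal consistent subset, and a \emph{cardinality repair} is a largest one. Two FD sets are \emph{equivalent} if they have the same consistent databases.

\subsection{Shapley Value}
Let $v$ be a real function on the subsets of a finite set of players. Order the players uniformly at random, and let $E$ be the set of players that precede the player $f$. The \emph{Shapley value} of $f$ is the expectation of $v(E\cup\{f\})-v(E)$. We will use the following elementary fact. Given two disjoint sets of $p$ and $q$ players other than $f$, the probability that the first set precedes $f$ and the second follows $f$ is
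\begin{equation}\label{eq:order}
\frac{p!\,q!}{(p+q+1)!}\,.
\end{equation}

\subsection{Complexity}
We use data complexity: $U$ and $\Delta$ are fixed, and the input is a database with one of its facts. The class $\FPP$ consists of the functions computable in polynomial time with a \#P oracle. Reductions are polynomial-time Turing reductions, so a \#P-hard function in $\FPP$ is $\FPP$-complete. All graphs are simple. We rely on Valiant's theorem that counting the perfect matchings of a bipartite graph is \#P-hard~\cite{Val79a}.

\section{The Shapley Value of Inconsistency Measures}\label{sec:shapley}

We consider three measures, each relative to the fixed set $\Delta$.
\begin{itemize}
\item $\Id(D)$ is $0$ if $D$ is consistent and $1$ otherwise.
\item $\Imr(D)$ is $|D|$ minus the size of a cardinality repair of $D$.
\item $\Imc(D)$ is the number of repairs of $D$.
\end{itemize}
For a measure $\I$, we write $\Sh(D,f,\I)$ for the Shapley value of $f$ when the players are the facts of $D$ and $v=\I$. (Note that $\Imc(\emptyset)=1$. Setting it to $0$ instead would add $1/|D|$ to every value, with no effect on the complexity.)

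\paragraph{Preliminary analysis.}
Let $S_k(D)$ be the sum of $\I(E)$ over the $k$-element subsets $E$ of $D$. These sums, which involve no distinguished fact, suffice for all of our upper bounds. For Boolean functions, the following identity is used in~\cite{KOS24}.

\begin{obs}\label{obs:sums}
Let $f\in D$, $n=|D|$ and $D'=D\setminus\{f\}$. Then
\[
\Sh(D,f,\I)=\sum_{k=0}^{n-1}\frac{k!\,(n-k-1)!}{n!}\Big(S_{k+1}(D)-S_{k+1}(D')-S_k(D')\Big).
\]
\end{obs}
\begin{proof}
By~\eqref{eq:order}, the fraction is the probability that a given $k$-element set $E\subseteq D'$ is the set of predecessors of $f$. Over all such $E$, the values $\I(E\cup\{f\})$ sum to $S_{k+1}(D)-S_{k+1}(D')$, and the values $\I(E)$ sum to $S_k(D')$.
\end{proof}

\section{Measure $\Id$: The Drastic Measure}\label{sec:drastic}

\subsection{Dichotomy}

\begin{defi}[\cite{LK17}]
An FD set has an \emph{lhs chain} if the left-hand sides of its FDs are totally ordered by inclusion.
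\end{defi}

\begin{thm}[{\cite[Theorem 5.3]{LK22}}]\label{thm:drastic}
For a fixed FD set $\Delta$, computing $\Sh(D,f,\Id)$ takes polynomial time if $\Delta$ is equivalent to an FD set with an lhs chain, and is $\FPP$-complete if it is not.
\end{thm}

A set $X\subseteq U$ \emph{obeys} $L\to R$ if $L\subseteq X$ implies $R\subseteq X$, and $X$ is \emph{closed} if it obeys every FD of $\Delta$. The set $U$ is closed, and so is every intersection of closed sets. Hence, each $X$ has a least closed superset $X^+$. The \emph{agreement set} of two facts is the set of attributes on which they agree. By definition,
\begin{center}
\emph{two facts conflict if and only if their agreement set is non-closed.}
\end{center}
Every subset of $U$ occurs as an agreement set, so two FD sets are equivalent exactly when they have the same closed sets.

\begin{lem}\label{lem:criterion}
$\Delta$ is equivalent to an FD set with an lhs chain if and only if the intersection of every two non-closed sets is non-closed.
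\end{lem}
\begin{proof}
For ``only if'', we may assume that $\Delta$ itself has an lhs chain. Suppose that $X$ disobeys $L\to R$ and $Y$ disobeys $L'\to R'$, where, say, $L\subseteq L'$. Then $X\cap Y$ contains $L$ but not $R$, so it is non-closed.

For ``if'', let $Y_0=\emptyset$. As long as some non-closed set contains $Y_{i-1}$, let $X_i$ be the intersection of all such sets, and let $Y_i=X_i^+$. By assumption $X_i$ is non-closed, so $Y_{i-1}\subseteq X_i\subsetneq Y_i$, and the process stops at some $Y_\ell$. The FDs $X_i\to Y_i$ have an lhs chain, and every closed set obeys them. A non-closed set $X$ contains $Y_0$ but not $Y_\ell$. For the first $i$ with $Y_i\not\subseteq X$ we have $X_i\subseteq X$, so $X$ disobeys $X_i\to Y_i$. Thus, these FDs have the same closed sets as $\Delta$.
\end{proof}

\subsubsection{Hardness Side}
Assume that $\Delta$ is not equivalent to an FD set with an lhs chain.

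\begin{lem}\label{lem:encode}
Given a bipartite graph, we can construct in polynomial time a database with one fact per edge, in which two facts conflict exactly when their edges share an endpoint.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:criterion}, there are non-closed sets $X$ and $Y$ such that $X\cap Y$ is closed. Represent the edge $(a,b)$ by the following fact.
\[
\begin{array}{c|c|c|c}
X\cap Y & X\setminus Y & Y\setminus X & \text{other attributes}\\\hline
0 & a & b & (a,b)
\end{array}
\]
For two distinct edges, the agreement set is $X$ if they share their left endpoint, $Y$ if they share their right endpoint, and $X\cap Y$ otherwise. Only the last set is closed. None of the three is $U$, so the facts are distinct.
\end{proof}

We identify the edges with their facts, so the consistent subsets are the matchings.

\begin{lem}\label{lem:hard}
Computing $\Sh(D,f,\Id)$ is \#P-hard.
\end{lem}
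\begin{proof}
Let $G$ be a bipartite graph with $t$ vertices on each side and $m$ edges, and let $\mu_k$ be the number of its $k$-edge matchings. We compute the number $\mu_t$ of perfect matchings. We may assume $m\ge t$, since otherwise $\mu_t=0$.

For $r\ge1$, add to $G$ a vertex-disjoint star with edges $f,e_1,\dots,e_r$, and let $D_r$ be the database of the resulting graph. Adding $f$ raises $\Id$ exactly when the predecessors of $f$ consist of a matching of $G$ and a single $e_i$. By~\eqref{eq:order},
\[
\Sh(D_r,f,\Id)=\sum_{k=0}^{t} r\,\mu_k\,\frac{(k+1)!\,(m+r-k-1)!}{(m+r+1)!}\,.
\]
Multiplying by the known number $\frac{(m+r+1)!}{r\,(m+r-t-1)!}$ gives
\[
P(r)=\sum_{k=0}^{t}(k+1)!\,\mu_k\prod_{j=k+1}^{t}(m+r-j)\,.
\]
This is a polynomial in $r$ of degree at most $t$, so we can interpolate it from the Shapley values for $r=1,\dots,t+1$. Now evaluate it at $r=t-m$. Every term with $k<t$ contains the factor $m+r-t=0$, and so $P(t-m)=(t+1)!\,\mu_t$.
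\end{proof}

For $\Id$, the sum $S_k(D)$ counts the inconsistent $k$-element subsets of $D$, so it is a \#P function. By Observation~\ref{obs:sums}, the Shapley value is in $\FPP$, and hence it is $\FPP$-complete.

\subsubsection{Tractability Side}
Now assume that $\Delta$ is equivalent to an FD set with an lhs chain. A \emph{split} of $D$ is a partition into two nonempty sets $D_1$ and $D_2$. It is \emph{free} if no pair in $D_1\times D_2$ conflicts, and \emph{full} if every such pair conflicts.

\begin{lem}\label{lem:split}
Every database $D$ with $|D|\ge2$ has a free or a full split, and one can be found in polynomial time.
\end{lem}
\begin{proof}
Let $Z$ be the set of attributes that are constant on $D$. For any connected graph on the vertex set $D$, the set $Z$ is the intersection of the agreement sets of its edges. So, if the conflict graph is connected, then $Z$ is non-closed by Lemma~\ref{lem:criterion}. If its complement is connected, then $Z$ is an intersection of closed sets, and so is closed. Therefore, one of the two graphs is disconnected. Take one of its components as $D_1$.
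\end{proof}

Let $C_D(x)$ be the sum of $x^{|E|}$ over the consistent subsets $E$ of $D$. For $|D|\le1$ it is $(1+x)^{|D|}$. For a larger database, Lemma~\ref{lem:split} provides a split, and
\begin{equation}\label{eq:rec}
C_D=\begin{cases}
C_{D_1}\cdot C_{D_2} & \text{if the split is free,}\\
C_{D_1}+C_{D_2}-1 & \text{if the split is full.}
\end{cases}
\end{equation}
Indeed, in the first case the consistent subsets are the unions of a consistent subset of each part. In the second case they are the consistent subsets of either part, and only $\emptyset$ is counted twice.

For $n=|D|\geq 1$, the recursion makes $n-1$ splits and handles polynomials with degree at most $n$ and coefficients at most $2^n$. Hence, it takes polynomial time. Since $S_k(D)$ is $\binom nk$ minus the coefficient of $x^k$ in $C_D$, Observation~\ref{obs:sums} yields the Shapley value from $C_D$ and $C_{D\setminus\{f\}}$. This proves Theorem~\ref{thm:drastic}.\qed

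\begin{exa}
In Example~\ref{ex:intro}, a full split separates $f_4$ from $D'=\{f_1,f_2,f_3\}$, and a free split of $D'$ separates $f_3$. We get $C_{D'}=(1+2x)(1+x)$ and $C_D=C_{D'}+x=1+4x+2x^2$. In Observation~\ref{obs:sums} for $f_4$, only $k=1$ and $k=2$ contribute, giving $\frac{3}{12}+\frac{2}{12}=\frac5{12}$.\hfill$\Diamond$
\end{exa}

\subsection{Generalization to Multiple Relations}\label{sec:multi}
Suppose that there are several relations, each with its own FD set. Facts of different relations never conflict, so a database that meets two relations has a free split. Hence, if every FD set has an lhs chain up to equivalence, then Lemma~\ref{lem:split} and the algorithm hold as stated. Otherwise, we apply Lemma~\ref{lem:encode} to an offending relation and leave the others empty. The same reasoning extends the theorems of the next two sections.

\section{Measure $\Imr$: The Cost of a Cardinality Repair}\label{sec:cost}

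\begin{thm}\label{thm:cost}
For a fixed FD set $\Delta$, computing $\Sh(D,f,\Imr)$ takes polynomial time if $\Delta$ is equivalent to an FD set with an lhs chain, and is $\FPP$-complete if it is not.
\end{thm}

The first half is Theorem~6.2 of~\cite{LK22}. For the second half, and nowhere else in this article, we use two more published results.
\begin{itemize}
\item Counting the subtrees of a graph, that is, its subgraphs of any size that are trees, is \#P-hard (Jerrum~\cite{Jer94}).
\item Counting the polynomial-length witnesses of a predicate in the polynomial hierarchy is in $\FPP$ (Toda and Watanabe~\cite{TW92}).
\end{itemize}
We write $\alpha(E)$ for the size of a cardinality repair of $E$, so $\Imr(E)=|E|-\alpha(E)$.

\subsection{Hardness Side}
Assume that $\Delta$ is not equivalent to an FD set with an lhs chain. The sum $S_k(D)$ counts the pairs $(E,j)$ such that $E\subseteq D$, $|E|=k$, $1\le j\le k$, and $E$ has no consistent subset of size $j$. This is a coNP predicate, so Observation~\ref{obs:sums} places the Shapley value in $\FPP$.

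On the databases of Lemma~\ref{lem:encode}, $\alpha(E)$ is the size of a maximum matching in $E$. We thus have a matching game whose players are the edges, whereas in~\cite{AdK14} they are the vertices.

Let $H$ be a graph with $n\ge2$ vertices. For $d\ge n$, build a bipartite graph $G_d$ whose left vertices are the vertices of $H$. Subdivide each edge of $H$ by a \emph{middle} vertex, and attach new leaves to each left vertex until its degree is $d$. Every left vertex receives at least one leaf. Let $D_d$ be the database of $G_d$. Fix a vertex $u$ of $H$ and an edge $f$ from $u$ to one of its new leaves. The next lemma is a form of the rank formula for bicircular matroids~\cite{Mat77}.

\begin{lem}\label{lem:tree}
Let $E\subseteq D_d\setminus\{f\}$, and let $K$ be the component of $u$ in the spanning subgraph of $G_d$ with edge set $E$. Then $\Imr(E\cup\{f\})-\Imr(E)$ is $0$ if $K$ is the subdivision of a subtree of $H$ (possibly the single vertex $u$), and is $1$ otherwise.
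\end{lem}
\begin{proof}
Adding $f$ raises $\alpha$ by one if some maximum matching of $K$ misses $u$, and otherwise leaves $\alpha$ unchanged. We determine when such a matching exists.

Since $K$ is connected, it contains the subdivision $T'$ of a subtree $T$ of $H$ that spans the left vertices of $K$. For a vertex $v$ of $T$, root $T$ at $v$ and match each middle vertex of $T'$ to its neighbor farther from the root. The resulting matching $M_v$ covers all of $T'$ except $v$.

If $K=T'$, then $M_u$ covers all right vertices of $K$. So it is a maximum matching that misses $u$. Otherwise, $K$ has an edge $(v,w)$ outside $T'$. Its right endpoint $w$ is not in $T'$, since a middle vertex of $T'$ has both of its edges in $T'$. Then $M_v\cup\{(v,w)\}$ is a matching that covers all left vertices of $K$. Hence, so does every maximum matching, and none misses $u$.
\end{proof}

Let $T$ be a $k$-edge subtree of $H$ that contains $u$. Exactly $(k+1)d$ edges of $G_d$ meet the vertices of $T$. When $E$ is the set of predecessors of $f$, the component $K$ is the subdivision of $T$ precisely when the $2k$ edges of this subdivision precede $f$ and the remaining $(k+1)d-2k-1$ of these edges follow $f$. These events are disjoint for different $T$. Writing $\tau_k(u)$ for the number of such subtrees, we get from~\eqref{eq:order} and Lemma~\ref{lem:tree} that
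\begin{equation}\label{eq:trees}
1-\Sh(D_d,f,\Imr)=\sum_{k=0}^{n-1}\tau_k(u)\,\rho_k(d),
\qquad\text{where}\quad
\rho_k(d)=\frac{(2k)!}{\prod_{j=0}^{2k}\big((k+1)d-j\big)}\,.
\end{equation}

The largest pole of the rational function $\rho_k$ is $2k/(k+1)$, which increases strictly with $k$. So, in a nontrivial linear combination of $\rho_0,\dots,\rho_{n-1}$, the last term has a pole that no other term cancels, and the combination is not identically zero. Over the common denominator of degree $\sum_{k<n}(2k+1)=n^2$, its numerator has degree less than $n^2$. It therefore has fewer than $n^2$ roots.

It follows that the equations~\eqref{eq:trees} for $d=n,\dots,n+n^2-1$ determine the numbers $\tau_k(u)$ uniquely, and Gaussian elimination finds them in polynomial time. Doing so for every $u$, we obtain the number of subtrees of $H$, which is $\sum_u\sum_k\tau_k(u)/(k+1)$. Hence, the Shapley value is \#P-hard.

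\subsection{Tractability Side}
Assume that $\Delta$ is equivalent to an FD set with an lhs chain. Let $N_D(k,a)$ be the number of sets $E\subseteq D$ with $|E|=k$ and $\alpha(E)=a$. This table is immediate for $|D|\le 1$. Otherwise, take a split from Lemma~\ref{lem:split}. Then $\alpha(E)=\alpha(E\cap D_1)\circ\alpha(E\cap D_2)$, where $\circ$ is addition for a free split and maximum for a full split. Therefore,
\[
N_D(k,a)=\sum_{k_1+k_2=k}\ \sum_{a_1\circ a_2=a}N_{D_1}(k_1,a_1)\,N_{D_2}(k_2,a_2)\,.
\]
As with~\eqref{eq:rec}, the recursion takes polynomial time. Since $S_k(D)=\sum_a(k-a)N_D(k,a)$, Observation~\ref{obs:sums} completes the proof of Theorem~\ref{thm:cost}.\qed

\section{Measure $\Imc$: The Number of Repairs}\label{sec:count}

\begin{thm}[{\cite[Theorem 7.1]{LK22}}]\label{thm:count}
For a fixed FD set $\Delta$, computing $\Sh(D,f,\Imc)$ takes polynomial time if $\Delta$ is equivalent to an FD set with an lhs chain, and is $\FPP$-complete if it is not.
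\end{thm}

\subsection{Hardness Side}
Assume that $\Delta$ is not equivalent to an FD set with an lhs chain. The sum $S_k(D)$ counts the pairs formed by a $k$-element subset of $D$ and a repair of that subset. This is a \#P function, so the Shapley value is in $\FPP$.

In any order of the facts, the marginal contributions sum to $\Imc(D)-1$, and hence so do the Shapley values. As in~\cite{LK22}, it thus suffices to show that counting repairs is \#P-hard. That result is due to~\cite{LK17}. We derive it from Lemma~\ref{lem:encode} by the leaf-attaching technique of Valiant~\cite{Val79b}.

Let $G$, $t$ and $\mu_k$ be as in the proof of Lemma~\ref{lem:hard}, and attach $r\ge1$ new leaves to every left vertex of $G$. The repairs of the corresponding database are the maximal matchings, and a matching is now maximal exactly when it covers all left vertices. So there are $\sum_{k=0}^t\mu_k\,r^{t-k}$ repairs. Interpolation from $r=1,\dots,t+1$ gives the constant term $\mu_t$.

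\subsection{Tractability Side}
Assume that $\Delta$ is equivalent to an FD set with an lhs chain, and let $F_D(x)=\sum_kS_k(D)x^k$. For $|D|\le1$ it is $(1+x)^{|D|}$. Otherwise, take a split from Lemma~\ref{lem:split}. If it is free, then a repair of $E\subseteq D$ is the union of a repair of $E\cap D_1$ and a repair of $E\cap D_2$. If it is full, then the repairs of a nonempty $E$ are the repairs of those sets $E\cap D_i$ that are nonempty. Hence,
\[
F_D=\begin{cases}
F_{D_1}\cdot F_{D_2} & \text{if the split is free,}\\
1+(F_{D_1}-1)(1+x)^{|D_2|}+(F_{D_2}-1)(1+x)^{|D_1|} & \text{if the split is full.}
\end{cases}
\]
The coefficients are at most $3^{|D|}$, so the recursion takes polynomial time. Observation~\ref{obs:sums} completes the proof of Theorem~\ref{thm:count}.\qed

\section{Conclusions}\label{sec:conc}

For a fixed FD set, one property decides the complexity of the exact Shapley value under $\Id$, $\Imr$ and $\Imc$: whether the non-closed attribute sets are closed under intersection. If they are, every database splits recursively. If they are not, the databases encode all bipartite graphs. The argument depends on conflicts being determined by agreement sets, and it would be interesting to find a similar criterion for denial constraints.

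\end{document}
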